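\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\title{Reinforcement of Ranked Objects with Non-Linear Utility: Lower Bounds from Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A principal supports $n$ of the $N$ entries in a list ranked by score, and has a budget for raising their scores. Ban and Tennenholtz proposed a near-linear-time method for this problem when utility is linear in rank. We ask how far efficient optimization extends to other utilities, each fixed in advance.

If utility is a degree-$d$ polynomial in the relative rank, with rational coefficients, then $O(n^2N^{d+1})$ operations suffice, while time $N^{d-\delta}\mathrm{poly}(n)$ is impossible for $d\ge2$ and $\delta>0$ under the Strong Exponential Time Hypothesis (SETH). If it is any infinitely differentiable non-polynomial function of the relative rank, then the Exponential Time Hypothesis (ETH) rules out polynomial time altogether. The same holds for reciprocal rank and for discounted cumulative gain. For these two, additive error $\epsilon$ is achievable with $\mathrm{poly}(N)/\epsilon$ operations, and under SETH the exponent of $1/\epsilon$ cannot be lowered.
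\end{abstract}

\section{Introduction}

A publisher has two titles on a best-seller list, in 2nd and 1000th place, and money for one campaign. The campaign can lift the first title to the top, or the second to 998th place. Which should it be? Average rank favours the second title, which gains two places rather than one. But if the attention a title receives is the reciprocal of its rank, promoting the first is worth about 250,000 times as much. A publisher with many titles needs an optimizer for the utility that it actually has. For which utilities does one exist, and how fast can it be?

Ban and Tennenholtz \cite{BT} introduced this {\em reinforcement problem} for average rank. Their method draws chords on the distribution of the competing scores and runs in near-linear time, apart from a knapsack step in degenerate cases.\footnote{We do not rely on that method. It can leave useful budget unspent: with a supported score of $1$, competing scores $3,4,4$ and budget $2$, no gradient selects the optimal move to $3$.} They close by observing that real utilities may be non-linear, and argue informally that their solution should usually remain near-optimal.

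We show that the worst-case cost of optimizing a smooth utility is governed by its degree. Let there be $N$ entries, $n$ of them supported, and let rank $k$ be worth $\phi(k/N)$, for a fixed non-increasing $\phi$.
\begin{itemize}
\item For {\em every} such polynomial $\phi$ of degree $d\ge2$ with rational coefficients, the best exponent of $N$ in the running time lies between $d$ and $d+1$, assuming SETH and allowing polynomial factors in $n$ and in the length of the scores (Theorem \ref{poly} and Proposition \ref{dp}). So a near-linear exact method cannot be extended to even one of these utilities.
\item For {\em every} infinitely differentiable non-polynomial $\phi$, there is no polynomial-time exact algorithm, assuming ETH. This also holds for reciprocal rank, for the other power laws $k^{-\gamma}$, and for the discounted cumulative gain (DCG) weights $1/\log_2(1+k)$, cf.\ \cite{JK} (Theorem \ref{smooth}).
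\item For these non-polynomial utilities, SETH rules out additive error $\epsilon$ in time $\mathrm{poly}(N)\,\epsilon^{-\theta}$ with $\theta<1$ (Theorem \ref{smooth}). Dynamic programming attains $\theta=1$, up to logarithmic factors, whenever the utility is efficiently computable and polynomially bounded.
\end{itemize}

If the utility were part of the input, hardness would follow at once from the knapsack problem. The difficulty is that a reduction cannot choose the values of its items. It can only select from the $O(N^2)$ differences of a function about which little is known. We overcome this by placing the supported entries at ranks that satisfy suitable congruences. A formula with $\nu$ variables is then encoded in the first $d$ power sums of ranks whose size is only about $2^{\nu/d}$.

Our contribution is this encoding and the lower bounds that follow from it. The matching algorithm is standard. To our knowledge, no super-linear lower bound was known for the reinforcement problem with any of these utilities.

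\subsection{Related Literature}

Paying to move up a ranking has been studied in elections as shift bribery, where dynamic programs similar to ours are used \cite{EF}. Hemaspaandra and Hemaspaandra \cite{HH} classify all scoring rules by the complexity of weighted manipulation. There the hard numbers are the voters' weights, while our entries are unweighted.

The closest work in technique is that of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}. They show that, under SETH, Subset Sum with target $T$ has no algorithm with time $T^{1-\delta}$ times a polynomial in the number of items. We borrow their use of Behrend's average-free sets \cite{Beh} to make copies of a partial assignment agree, along with the usual division of variables into blocks, as in \cite{PW}. Their item values are chosen freely. Our theorems obtain bounds of the same strength when the values are dictated by a fixed utility.

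Wojtczak \cite{Woj} proves that knapsack is strongly NP-complete for rational values, by giving each constraint its own prime. We also separate constraints by primes, but must handle utilities that have no evident arithmetic structure. Finding a subset with prescribed power sums was shown NP-hard by Gandikota, Ghazi and Grigorescu \cite{GGG}, in connection with Reed--Solomon decoding; see \cite{WZ} for recent work. The reduction in \cite{GGG} uses numbers with more digits than the formula has variables, so using them as ranks gives no bound beyond the length of the list.

Many lower bounds for knapsack problems assumed the $(\min,+)$-convolution hypothesis, which has been refuted \cite{AV}. We do not use it. Our theorems are stated as reductions from satisfiability.

Section \ref{problem} defines the problem. Section \ref{method} describes the construction, with a numerical example. Section \ref{analysis} proves the lower and upper bounds, and Section \ref{discussion} discusses their scope.

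\section{The Problem}
\label{problem}

There are $N$ entries with positive integer scores. The principal supports $n$ of them, with scores $r_1,\dots,r_n$, and the others form the {\em complement}. Given an integer budget $B>0$, a {\em reinforcement} is a list of integers $R_i\ge r_i$ with $\sum_i(R_i-r_i)\le B$. Entries are then ranked $1,\dots,N$ by decreasing score. As in \cite{BT}, a supported entry wins a tie with the complement, and other ties are broken arbitrarily. Fractional scores would not help, since rounding them down preserves the set of ranks held by the principal.

\begin{definition}[Rank utility]
A {\em rank utility} $u$ is a sequence of non-increasing functions $u_N:\{1,\dots,N\}\to\mathbb R$. The utility of a reinforcement is the sum of $u_N(k)$ over the ranks $k$ of the supported entries.
\end{definition}

\begin{problem}[Reinforcement with utility $u$]
\label{main}
Given the scores and the budget, find a reinforcement of maximal utility. In the approximate version, a positive integer $1/\epsilon$ is also given, and the utility must be within $\epsilon$ of the maximum.
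\end{problem}

The exact version in \cite{BT} is the case $u_N(k)=-k/N$. The utility is never part of the input, so an algorithm may be tailored to it. We write $\ell$ for the largest bit length of a score or of the budget.

Let $s_q$ be the infimum of all $s$ such that satisfiability of $q$-CNF formulas with $\nu$ variables can be decided in time $O(2^{s\nu})$. ETH states that $s_3>0$, and SETH that $s_q\to1$ as $q\to\infty$ \cite{IP}. Algorithms are deterministic and run on a random-access machine.

The non-polynomial utilities that we treat are those whose derivatives of all orders have their natural size on some stretch of the list.

\begin{definition}[Curved utility]
\label{curved}
A rank utility is {\em curved} if there are an integer $\tau\ge0$ and numbers $\eta_N$, with $\eta_N\ge N^{-\tau}$ for large $N$, such that the following holds. For every $d$ there are rationals $0<\lambda<\lambda'\le1$, a constant $C\ge1$ and signs $\sigma_1,\dots,\sigma_d$ such that, for all large $N$, $u_N$ has a smooth extension to $[\lambda N,\lambda'N]$ satisfying throughout that interval
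\[
C^{-1}\eta_NN^{-j}\;\le\;-\sigma_j\,u_N^{(j)}(x)\;\le\;C\eta_NN^{-j}\qquad(j=1,\dots,d).
\]
\end{definition}

\begin{example}
\label{ex1}
Let $u_N(k)=\phi(k/N)$, where $\phi$ is non-increasing and infinitely differentiable on $(0,1]$, and is not a polynomial. For each $d$, the derivative $\phi^{(d)}$ has no zero on some open interval. By Rolle's theorem, the lower derivatives have finitely many zeros there. So none of $\phi',\dots,\phi^{(d)}$ has a zero on some closed subinterval $[\lambda,\lambda']$, and $u$ is curved with $\eta_N=1$.
\end{example}

\begin{example}
\label{ex2}
The utility $k^{-\gamma}$, for any real $\gamma>0$, is curved with $\eta_N=N^{-\gamma}$. For DCG, let $w=1/\ln(1+x)$. Then $w^{(j)}=(1+x)^{-j}Q_j(w)$, where $Q_1=-w^2$ and $Q_{j+1}=-jQ_j-w^2Q_j'$. Hence $Q_j=(-1)^j(j-1)!\,w^2+O(w^3)$, and DCG is curved with $\eta_N=1/\ln^2N$. In both cases $[\lambda,\lambda']=[1/2,1]$ and $\sigma_j=(-1)^{j-1}$.
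\end{example}

\section{Method}
\label{method}

This section describes the reduction. Its correctness is proved in Section \ref{analysis}.

\subsection{Synopsis}

We turn a formula into disjoint intervals $[x,y]$, one for each of a number of partial assignments. Each interval represents an opportunity to raise an entry from rank $y$ to rank $x$. For a set $S$ of intervals and a polynomial $F$, write
\[
F[S]:=\sum_{[x,y]\in S}\big(F(y)-F(x)\big),\qquad \mu_j(S):=\sum_{[x,y]\in S}(y^j-x^j).
\]
We call $\mu_j(S)$ the $j$-th {\em moment} of $S$.

The endpoints are not much larger than a number $P\approx2^{\nu/d}$. If the chosen partial assignments agree, the moments telescope modulo powers of $P$, and $P^j$ divides $\mu_j(S)$. Conversely, each successive divisibility forces a further $1/d$ of the assignments to agree. The quotients $\mu_j(S)/P^j$ are small enough to enumerate, so we can guess the exact price of a satisfying assignment and offer it as the budget.

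\subsection{A Numerical Example}

Suppose three intervals carry labels $z_1,z_2,z_0\in\{0,7\}$, which ought to be equal. Place their endpoints, modulo $49$, at
\[
(x,y)\equiv(1,\,1+z_1),\qquad(1+z_2,\,1+2z_2),\qquad(1+2z_0,\,1).
\]
If all labels are $7$, the pairs are $(1,8),(8,15),(15,1)$. They form a cycle, so $F[S]\equiv0\pmod{49}$ for every integer polynomial $F$. If $z_2$ is changed to $0$, then $\mu_2(S)\equiv64-225\equiv-14$, and the disagreement is detected.

Any other interval is invisible to this test if its endpoints are multiples of $7$. Thus the second moment supplies a test modulo $7^2$, while the other intervals need to be spread out by a factor of only $7$. With the $d$-th moment, this saving becomes the exponent $d$ of the lower bound.

\subsection{Preliminaries}

\begin{lemma}[Interval instances]
\label{intervals}
Let disjoint intervals $[x,y]\subseteq[1,N]$ with integer endpoints $x<y$ be given, with positive integer prices and a budget $B$. With $O(N)$ arithmetic operations one can build an instance, with one supported entry per interval, whose achievable outcomes are the sets $S$ of intervals of total price at most $B$. The utility gained by $S$ is $\sum_{[x,y]\in S}(u_N(x)-u_N(y))$.
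\end{lemma}

\begin{proof}
For each interval, support the entry at rank $y$. Give the entries at ranks $x,\dots,y-1$ a common score, exceeding that of rank $y$ by the price. Make all other differences between consecutive scores $B+1$, and the last score $1$. No entry can close a gap of $B+1$. So the entry at rank $y$ moves to rank $x$ if it receives at least its price, and otherwise stays. \qed
\end{proof}

The next lemma is a form of Behrend's construction \cite{Beh}. Given integers $t,M,\Lambda\ge2$, put $W=\Lambda M$ and $\Pi=t\Lambda M^2W^t$. Define the {\em code} of $v\in\{0,\dots,M-1\}^t$ by
\[
\chi(v):=\sum_{i=1}^tv_iW^{i-1}+\|v\|^2W^t.
\]

\begin{lemma}
\label{behrend}
The map $\chi$ is injective and $0\le\chi<\Pi/\Lambda$. If $p>\Pi$ and the codes $\zeta_0,\dots,\zeta_{\Lambda-1}$ satisfy $\sum_{r\ge1}\zeta_r\equiv(\Lambda-1)\zeta_0\pmod p$, then they are all equal.
\end{lemma}

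\begin{proof}
The first sentence is immediate. Both sides of the congruence lie in $[0,p)$, so they are equal. Write $\zeta_r=\chi(v^r)$. There are no carries from the lowest $t$ digits in base $W$, so $\sum_{r\ge1}v^r=(\Lambda-1)v^0$ and $\sum_{r\ge1}\|v^r\|^2=(\Lambda-1)\|v^0\|^2$. These give $\sum_{r\ge1}\|v^r-v^0\|^2=0$. \qed
\end{proof}

\subsection{Basic Construction}
\label{basic}

Fix integers $q\ge3$, $d\ge1$, $b\ge1$ and $t>q$. The input is a $q$-CNF formula with $\nu$ variables, where $\nu$ is sufficiently large in terms of all fixed parameters. By adding a bounded number of unused variables, assume that $\nu=t^2(dt-1)\beta$ for an integer $\beta$. Put $M=2^\beta$, $\Lambda=\binom{t-1}{q-1}$ and $\Gamma=\binom tq$.

\begin{enumerate}
\item {\em Blocks.} Divide the variables into $t$ equal blocks. Choose distinct primes $p_1,\dots,p_t$ in $(\Pi,2\Pi]$, which exist for large $\nu$, and set
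\[
P:=(p_1\cdots p_t)^t.
\]

\item {\em Labels.} Read an assignment to block $i$ as $dt-1$ vectors $v^1,\dots,v^{dt-1}\in\{0,\dots,M-1\}^t$. Its {\em label} is $\sum_{h=1}^{dt-1}\chi(v^h)\,p_i^h$. The label is a multiple of $p_i$, is less than $p_i^{dt}$, and determines the assignment.

\item {\em Items.} A {\em group} is a set of $q$ blocks. An {\em item} of a group is an assignment to its blocks that satisfies every clause contained in them. If a group has no item, declare the formula unsatisfiable. Otherwise let $n$ be the total number of items.

\item {\em Tags and slots.} Number the groups $g=0,\dots,\Gamma-1$, and give the items of group $g$ the {\em tag} $4^\Gamma+2^g$. Let $p_0$ be the least prime exceeding both $2\Pi$ and the sum of the tags of all items. For each block, give the $\Lambda$ groups containing it distinct {\em slots} $r\in\{0,\dots,\Lambda-1\}$. Write $r^-=r-1$ for $r\ge1$, and $0^-=\Lambda-1$.

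\item {\em Congruences.} An item with tag $\omega$ receives endpoints $x,y$ satisfying
\begin{align}
x&\equiv b, & y&\equiv b+p_0\omega &&\pmod{p_0^2},\label{tag}\\
x&\equiv b+r^-z, & y&\equiv b+rz &&\pmod{p_i^{dt}}\quad\text{for blocks $i$ in its group},\label{in}\\
x&\equiv0, & y&\equiv0 &&\pmod{p_i^{t}}\quad\text{for all other blocks $i$}.\label{out}
\end{align}
In \eqref{in}, $z$ is the item's label for block $i$, and $r$ is its group's slot at that block.

\item {\em Placement.} For each item, the product of these coprime moduli is at most $PL_0$, where $L_0:=p_0^2(2\Pi)^{qdt}$. By the Chinese remainder theorem, any $PL_0$ consecutive integers contain a solution for $x$ and one for $y$. Divide $[1,2nPL_0]$ into $2n$ such ranges. For the $h$-th item, take $x$ from range $2h-1$ and $y$ from range $2h$. Set $L:=2nL_0$.
\end{enumerate}

We identify items with their intervals. These are disjoint and lie in $[1,PL]$, so every set $S$ of items satisfies
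\begin{equation}
\label{size}
0\le\mu_j(S)\le L(PL)^j\qquad(j\ge1).
\end{equation}

\begin{definition}[Consistency]
A {\em transversal} is a set with exactly one item from each group. It supplies $\Lambda$ labels for each block. For $1\le j\le d$, it is {\em $j$-consistent} if, for every block $i$, these labels are congruent modulo $p_i^{jt}$.
\end{definition}

A $d$-consistent transversal is $j$-consistent for all $j\le d$, and its items agree on every block. Since each clause is contained in some group, such a transversal exists if and only if the formula is satisfiable.

\subsection{Iterative Reduction}
\label{iterative}

The reduction uses three further choices, to be made according to the utility: the number of entries $N$, an increasing map from $\{1,\dots,PL\}$ to ranks, and an integer {\em price polynomial} $F(X)=\sum_{j=1}^dA_jX^j$ that is strictly increasing on $[1,PL]$. Item $[x,y]$ is priced at $F(y)-F(x)$, so a set $S$ costs $F[S]$.

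For every $e\in\{0,\dots,L^{d+1}\}^d$ with $B_e:=\sum_jA_jP^je_j>0$, perform the following round.
\begin{enumerate}
\item Map the intervals to ranks, and build the instance of Lemma \ref{intervals} with budget $B_e$.
\item Run the reinforcement algorithm, obtaining a set $S$.
\item Accept if $S$ is a $d$-consistent transversal.
\end{enumerate}
Reject if no round accepts. An unsatisfiable formula is therefore always rejected.

\section{Analysis and Proof of Method}
\label{analysis}

\subsection{Analysis of the Basic Construction}

Call a quantity {\em small} if it is at most $2^{C\nu/t}$ for all large $\nu$, where $C$ may depend on $q,d,b$, the utility and the algorithm, but not on $t$. For fixed $t$, every polynomial in $\nu$ is small. A product of small quantities is small if the number of factors is bounded independently of $t$ and $\nu$.

\begin{proposition}
\label{small}
The numbers $P/2^{\nu/d}$, $p_0p_1\cdots p_t$, $n$ and $L$ are small. So are the time taken by the Basic Construction and the number of rounds of the Iterative Reduction.
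\end{proposition}

\begin{proof}
We have $\log_2\Pi=(t+2)\beta+O_t(1)$. Therefore
\[
\log_2P=\frac{t+2}{dt-1}\,\nu+O_t(1)=\frac\nu d+O\Big(\frac\nu t\Big),\qquad
\log_2\big((2\Pi)^t\big)=\frac{t+2}{dt-1}\cdot\frac\nu t+O_t(1).
\]
So $(2\Pi)^t$ is small, and it bounds $p_1\cdots p_t$. Also $n\le\Gamma2^{q\nu/t}$ is small. Hence $p_0$ is small by Bertrand's postulate, and so are $L_0$, $L$ and $(L^{d+1}+1)^d$. The items and primes can be found by exhaustive search in small time, and each endpoint takes time polynomial in $\nu$. \qed
\end{proof}

The next proposition holds all the arithmetic that we need.

\begin{proposition}
\label{key}
Let $H$ be an integer polynomial, and let $1\le j\le d$.
\begin{enumerate}
\item[(a)] If $p_0\nmid H'(b)$ and $H[S]=H[S^*]$ for some transversal $S^*$, then $S$ is a transversal.
\item[(b)] If $X^j$ divides $H$ and $S$ is a $j$-consistent transversal, then $P^j\mid H[S]$.
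\item[(c)] If $X^j$ divides $H$, $H'(b)$ is coprime to $P$, and $S$ is a transversal with $P^j\mid H[S]$, then $S$ is $j$-consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\omega(S)$ be the sum of the tags in $S$. By \eqref{tag}, $H[S]\equiv p_0H'(b)\,\omega(S)\pmod{p_0^2}$. So $\omega(S)\equiv\omega(S^*)\pmod{p_0}$, and the two are equal because both lie in $[0,p_0)$. That is,
\[
|S|\,4^\Gamma+\sum_{S}2^{g}=\Gamma4^\Gamma+2^\Gamma-1,
\]
where $g$ runs over the group numbers of the items of $S$. This gives $|S|\le\Gamma$, hence $\sum_S2^g<4^\Gamma$, hence $|S|=\Gamma$ and $\sum_S2^g=2^\Gamma-1$. If two of the powers were equal, we could merge them and write $2^\Gamma-1$ as a sum of fewer than $\Gamma$ powers of two. That is impossible, so every group occurs once.

(b) Fix a block $i$, put $p=p_i$, and let $z_r$ be the label supplied by the item in slot $r$. By \eqref{out}, and because $X^j$ divides $H$, items whose group omits $i$ contribute $0$ modulo $p^{jt}$. Thus every transversal satisfies
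\begin{equation}
\label{cycle}
H[S]\equiv\sum_{r=0}^{\Lambda-1}\big(H(b+rz_r)-H(b+r^-z_r)\big)\pmod{p^{jt}}.
\end{equation}
If the $z_r$ are congruent modulo $p^{jt}$, the sum vanishes modulo $p^{jt}$, since $r\mapsto r^-$ is a permutation. This holds for each block, so $P^j\mid H[S]$.

(c) Suppose the labels of some block are not all congruent modulo $p^{jt}$. Let $h$ be the lowest position at which their base-$p$ digits differ. Then $1\le h<jt$ and
\[
z_r\equiv z+p^h\zeta_r\pmod{p^{h+1}},
\]
where $z$ is a multiple of $p$ independent of $r$, and the $\zeta_r$ are codes that are not all equal. Since $2h\ge h+1$ and $p\mid z$, Taylor expansion gives, for every integer $a$,
\[
H(b+az_r)\equiv H(b+az)+a\,p^h\zeta_rH'(b)\pmod{p^{h+1}}.
\]
Substitute this in \eqref{cycle}. The terms $H(b+az)$ cancel as in (b). Moreover $r-r^-$ equals $1$ for $r\ge1$ and $-(\Lambda-1)$ for $r=0$. We obtain
\[
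0\equiv p^hH'(b)\Big(\sum_{r\ge1}\zeta_r-(\Lambda-1)\zeta_0\Big)\pmod{p^{h+1}}.
\]
As $p\nmid H'(b)$, Lemma \ref{behrend} makes the $\zeta_r$ equal, a contradiction. \qed
\end{proof}

\begin{corollary}
\label{round}
If $S^*$ is a $d$-consistent transversal, some round has budget exactly $F[S^*]$.
\end{corollary}

\begin{proof}
By Proposition \ref{key}(b) and \eqref{size}, $e_j:=\mu_j(S^*)/P^j$ is an integer in $[0,L^{d+1}]$ for each $j\le d$. Then $B_e=F[S^*]$, which is positive. \qed
\end{proof}

\subsection{Polynomial Utilities}

For a polynomial utility we make price proportional to gain. An optimal solution then satisfies a single equation, which mixes all the moments. We show that they can be peeled off one at a time.

\begin{theorem}
\label{poly}
Let $\phi$ be a polynomial of degree $d\ge1$ with rational coefficients, non-increasing on $[0,1]$, and let $u_N(k)=\phi(k/N)$. Suppose Problem \ref{main} can be solved exactly in time $N^\kappa(n\ell)^{O(1)}$, where $\kappa\ge1$. Then $s_q\le\kappa/d$ for every $q\ge3$. In particular, SETH implies $\kappa\ge d$, and ETH implies $\kappa=\Omega(d)$.
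\end{theorem}

\begin{proof}
After scaling and shifting $\phi$, write $-\phi(X)=\sum_{j=1}^da_jX^j$ with integer coefficients. Since $a_d\ne0$, we can choose $b\ge1$ so that
\begin{equation}
\label{base}
\sum_{i=j}^d i\,a_ib^{i-1}\ne0\qquad(j=1,\dots,d).
\end{equation}
Apply the Basic Construction, and put $\rho=p_0p_1\cdots p_t$. Let $G$ and then $N$ be the least integers such that
\[
G>L^{d+1}\max_j|a_j|,\quad G\equiv1\ (\mathrm{mod}\ \rho),\qquad N\ge GPL,\quad N\equiv1\ (\mathrm{mod}\ G\rho).
\]
Both $G$ and $N/P$ are small. Map $x$ to rank $Gx$, and take $A_j=a_jG^jN^{d-j}$. Then $F(X)=-N^d\phi(GX/N)$. This is strictly increasing on $[1,PL]$, and a set $S$ gains exactly $N^{-d}F[S]$.

Let $F_j(X)=\sum_{i\ge j}A_iX^i$. As $A_i\equiv a_i\pmod\rho$, the number $F_j'(b)$ is congruent modulo $\rho$ to the non-zero constant \eqref{base}. For large $\nu$, all the primes exceed that constant in absolute value, so $F_j'(b)$ is coprime to $\rho$.

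Suppose the formula is satisfiable, and let $S^*$ be a $d$-consistent transversal. In the round given by Corollary \ref{round}, $S^*$ uses the entire budget. Since gain is proportional to price, the returned set $S$ satisfies $F[S]=F[S^*]$. By Proposition \ref{key}(a), it is a transversal.

We claim that, for $j=1,\dots,d$, we have $F_j[S]=F_j[S^*]$ and $S$ is $j$-consistent. The equality holds for $j=1$. Assume that it holds for $j$. By Proposition \ref{key}(b), $P^j$ divides $F_j[S^*]$, so $S$ is $j$-consistent by (c). Applying (b) to $X^j$, and using \eqref{size}, we get
\[
\mu_j(S)-\mu_j(S^*)=P^j\delta,\qquad\delta\in\mathbb Z,\quad|\delta|\le L^{d+1}.
\]
Every $A_i$ with $i>j$ is a multiple of $G^{j+1}$. So the equality $F_j[S]=F_j[S^*]$ implies
\[
a_jG^jN^{d-j}P^j\delta\equiv0\pmod{G^{j+1}}.
\]
Now $G$ is coprime to $N$ and to $P$, so it divides $a_j\delta$. As $|a_j\delta|<G$, we have $a_j\delta=0$. Hence $A_j\mu_j(S)=A_j\mu_j(S^*)$, and subtracting gives the equality for $j+1$. This proves the claim. Thus $S$ is $d$-consistent, and the reduction accepts.

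All scores and budgets have $O(\nu)$ bits. By Proposition \ref{small}, the total time, including that of writing the instances, is $2^{\kappa\nu/d}$ times a small factor. So $s_q\le\kappa/d+O(1/t)$, and we let $t\to\infty$. \qed
\end{proof}

\subsection{Non-Polynomial Utilities}

For a general utility, gains are unknown real numbers and congruences cannot be applied to them. We separate the moments by size instead. The essential point is that when the first $j-1$ moments are right, the $j$-th is either right or wrong by at least $P^{j-1}$. For this reason about $P^2$ entries suffice, however many moments are used.

\begin{theorem}
\label{smooth}
Let $u$ be curved. Suppose the approximate version of Problem \ref{main} can be solved in time $(N\ell)^{O(1)}\epsilon^{-\theta}$, where $\theta\ge0$. Then $s_q\le\theta$ for every $q\ge3$. In particular, SETH implies $\theta\ge1$, and ETH implies that there is no polynomial-time exact algorithm.
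\end{theorem}

\begin{proof}
Fix $d$, and take $\lambda,\lambda',C$ and the signs from Definition \ref{curved} for order $d+1$. As $u_N$ is non-increasing, $\sigma_1=1$. Apply the Basic Construction with $b=1$, and set
\[
N=P^2L^{d+3},\qquad K=\lceil\lambda N\rceil,\qquad A_j=\sigma_jN^{d-j},\qquad\epsilon=P^dN^{-d-\tau-1}.
\]
Map $x$ to rank $K+x$. For large $\nu$, these ranks lie in $[\lambda N,\lambda'N]$. Also $N^{1-d}F'\ge1-d^2PL/N>0$ on $[1,PL]$, so $F$ is a valid price polynomial.

Suppose the formula is satisfiable, and let $S^*$ be a $d$-consistent transversal. Let $S$ be any set of items for which the numbers $\delta_i:=\mu_i(S)-\mu_i(S^*)$, $1\le i\le d$, are not all zero. Let $j$ be the first index with $\delta_j\ne0$. We claim that
\begin{equation}
\label{gap}
|\delta_j|\ge P^{j-1}.
\end{equation}
For $j=1$ this holds because $\delta_1$ is an integer. Let $j\ge2$. Since $\delta_1=0$, Proposition \ref{key}(a) with $H=X$ shows that $S$ is a transversal. Since $\delta_{j-1}=0$, parts (b) and (c) with $H=X^{j-1}$ show that $S$ is $(j-1)$-consistent. Now $X^{j-1}$ divides $X^j$, so by (b) both $\mu_j(S)$ and $\mu_j(S^*)$ are multiples of $P^{j-1}$. This proves \eqref{gap}.

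Put $\eta=\eta_N$ and $a_i=-u_N^{(i)}(K)/i!$. Enlarging $C$ to absorb the factorials, we have
\[
C^{-1}\eta N^{-i}\le\sigma_ia_i\le C\eta N^{-i}.
\]
Expand $u_N$ about $K$ at each endpoint. By Taylor's theorem, the gain of $S$ minus the gain of $S^*$ equals
\begin{equation}
\label{taylor}
\sum_{i=j}^da_i\delta_i+E,\qquad|E|\le2n\,C\eta\Big(\frac{PL}N\Big)^{d+1}.
\end{equation}
By \eqref{gap}, the first term has absolute value at least $C^{-1}\eta P^{j-1}N^{-j}$. By \eqref{size} and $2n\le L$, the remaining terms, including $E$, have total absolute value at most
\[
C\eta L\sum_{i>j}\Big(\frac{PL}N\Big)^{i}\;\le\;2C\eta\,P^{j-1}N^{-j}\cdot\frac{P^2L^{j+2}}N\;\le\;\frac{2C}L\,\eta P^{j-1}N^{-j}.
\]
For large $\nu$ we have $L\ge4C^2$, so this is at most half the absolute value of the first term. Hence \eqref{taylor} has the sign of $\sigma_j\delta_j$, and its absolute value is at least
\[
\frac{\eta}{2C}\,P^{j-1}N^{-j}\;\ge\;\frac1{2C}\,P^{d-1}N^{-d-\tau}\;>\;\epsilon.
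\]

The difference in price, divided by $N^d$, is $\sum_{i\ge j}\sigma_iN^{-i}\delta_i$. This has the form \eqref{taylor} with $C=\eta=1$ and $E=0$, so it also has the sign of $\sigma_j\delta_j$. Consequently, either $S$ costs more than $S^*$, or its gain falls short of that of $S^*$ by more than $\epsilon$.

In the round given by Corollary \ref{round}, the returned set must therefore have the same first $d$ moments as $S^*$. It is a transversal by Proposition \ref{key}(a) with $H=X$, and it is $d$-consistent by (b) and (c) with $H=X^d$. So the reduction accepts.

Let the algorithm take time $O((N\ell)^c\epsilon^{-\theta})$, with $c\ge1$. We have $\ell=O(\nu)$, and up to small factors $N$ is $P^2$ and $1/\epsilon$ is $P^{d+2\tau+2}$. By Proposition \ref{small},
\[
s_q\le\frac{2c+\theta(d+2\tau+2)}d+O(1/t).
\]
Let $t\to\infty$, and then $d\to\infty$. Since $c$ and $\tau$ do not depend on $d$, we get $s_q\le\theta$. A polynomial-time exact algorithm would give $\theta=0$. \qed
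\end{proof}

The reduction never evaluates $u$. Its instances depend on $u$ only through $\lambda$ and the signs. By Example \ref{ex2}, the same instances are hard for reciprocal rank, for every power law $k^{-\gamma}$ and for DCG.

\subsection{Running Time of Dynamic Programming}

The textbook knapsack recursion, with the rounding of Ibarra and Kim \cite{IK}, nearly meets both lower bounds.

\begin{proposition}
\label{dp}
\begin{enumerate}
\item[(a)] For the utilities of Theorem \ref{poly}, an optimal reinforcement can be found with $O(n^2N^{d+1})$ arithmetic operations.
\item[(b)] Suppose $u_N(1)-u_N(N)\le N^{O(1)}$, and each $u_N(k)$ can be computed to within $\epsilon$ in time polynomial in $N$ and $\log(1/\epsilon)$. Then the approximate version can be solved in time $(N\ell\log(2/\epsilon))^{O(1)}\,\epsilon^{-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sort the supported scores as $r_1\ge\dots\ge r_n$ and the complement as $c_1\ge\dots\ge c_{N-n}$, and put $c_{N-n+1}=0$. Sorting the reinforced scores in decreasing order preserves $R_i\ge r_i$, the cost and the utility. If $h_i$ complement scores then exceed $R_i$, the $i$-th supported entry has rank $i+h_i$, and $R_i\ge c_{h_i+1}$. Conversely, given $0\le h_1\le\dots\le h_n\le N-n$, the scores $R_i=\max(r_i,c_{h_i+1})$ achieve ranks at most $i+h_i$. It therefore suffices to maximize $\sum_iu_N(i+h_i)$ over such sequences, subject to $\sum_i(c_{h_i+1}-r_i)^+\le B$.

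Suppose the values $u_N(k)$ in this program are integers in $[0,V]$, with $V\ge1$. Let $T(i,h,v)$ be the least cost of $h_1\le\dots\le h_i\le h$ with total value $v$. Then
\[
T(i,h,v)=\min\big\{T(i,h-1,v),\;T(i-1,h,v-u_N(i+h))+(c_{h+1}-r_i)^+\big\},
\]
where $T(0,h,0)=0$ and impossible states have infinite cost. There are $O(n^2NV)$ states, and an optimal sequence is recovered by backtracking.

For (a), scale and shift the values to integers with $V=O(N^d)$. For (b), replace each value by a multiple of $\epsilon/(2n)$ within $\epsilon/(2n)$ of it. This loses at most $\epsilon$, and after scaling and shifting gives $V=N^{O(1)}/\epsilon$. \qed
\end{proof}

\begin{corollary}
For reciprocal rank and for DCG, SETH implies that the infimum of all $\theta$ for which additive error $\epsilon$ is achievable in time $(N\ell)^{O(1)}\epsilon^{-\theta}$ is exactly $1$. The same holds for every utility of Example \ref{ex1} that meets the conditions of Proposition \ref{dp}(b).
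\end{corollary}

\section{Discussion}
\label{discussion}

\subsection{Conclusion}

We asked how far efficient reinforcement extends beyond average rank. Under ETH, an infinitely differentiable function of the relative rank can be optimized exactly in polynomial time only if it is a polynomial. Under SETH, a polynomial of degree $d\ge2$ with rational coefficients needs an exponent between $d$ and $d+1$, so among such polynomials only the linear utility of \cite{BT} can admit a near-linear exact method. For reciprocal rank and DCG, under SETH, rounding already has the best possible exponent of $1/\epsilon$.

\subsection{Scope of the Bounds}

Infinite differentiability cannot be replaced by any finite order. The function $\phi(x)=\max(0,1-2x)^{j+1}$ is $j$ times continuously differentiable and is not a polynomial. Yet $N^{j+1}\phi(k/N)$ is an integer of polynomial size, so the recursion of Proposition \ref{dp} optimizes it in polynomial time. The same recursion handles membership of a top-hundred list, with $V=1$.

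Our bounds are asymptotic and concern the worst case, so they leave room for good performance on typical score distributions. Polynomials with irrational coefficients are not classified here. The reductions take exponential time, and do not show that the problem for DCG is NP-hard. That question remains open, as does the factor of $N$ between Theorem \ref{poly} and Proposition \ref{dp}(a).

\end{document}
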